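# The Fastest Networks for Learning from an Informed Minority

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how fast a network can be made to learn when its informed agents are peripheral. There are two states, and each agent averages her Bayesian posterior linearly with her neighbors' beliefs. The known upper bound on the rate of learning is linear in the informed agents' centralities. We show that, for bounded log-likelihood ratios, every undirected network falls short of this order by at least a logarithmic factor. With $k=o(n)$ informed agents whose information is bounded away from zero, the optimal rate over symmetric networks of $n$ agents is $(1+o(1))\sum_i\mathcal J_i/(e\,n\log(n/k))$, where $\mathcal J_i$ is the *reverse* Kullback–Leibler divergence. For a single informed agent of vanishing centrality we also determine the optimum over all directed networks. It is linear in her centrality and is approached by rings. If her signals then become weak, it tends to an explicit fraction, about 15.8%, of the known bound.**

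## I. Introduction

Evidence on a factual question often reaches only a few people, and they are seldom the most influential ones. Everyone else depends on the social network to learn what these few have seen. It is therefore natural to ask how well a network can do when the informed agents cannot be made central.

We study this question in the model of [2], where agents process their own signals by Bayes' rule and average the result with the beliefs of their neighbors. Molavi and Jadbabaie [1] proved that, with two states, the rate of learning satisfies

$$r\leqslant\sum_i\pi_i a_{ii}\mathcal I_i. \tag{1}$$

Here $\pi_i$ is the eigenvector centrality of agent $i$, $a_{ii}$ is her self-reliance, and $\mathcal I_i$ is the information in her signal for the true state over the false one. They use the right side as a proxy for the rate. By that measure, a lone informed agent of centrality $\rho$ can bring about a rate close to $\rho\mathcal I$ by relying almost entirely on herself, and the direction of the links plays no further role. We determine what is actually achievable as $\rho\to0$, for two states and bounded log-likelihood ratios.

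Our first contribution concerns undirected networks. If the informed agents have total centrality $\rho$, then

$$r\leqslant\frac{\sum_i\pi_ia_{ii}\mathcal J_i+o(\rho)}{e\log(1/\rho)},$$

where $\mathcal J_i$ is the information for the *false* state over the true one. The bound is uniform in the size and topology of the network and in the correlations between agents' signals. The constant $1/e$ is sharp. When one agent out of $n$ is informed, a complete network in which her self-reliance is $1-\mathcal J/\log n$ is asymptotically optimal among symmetric networks.

Our second contribution concerns arbitrary networks with one informed agent. Here the optimal rate is $(\mathcal C+o(1))\rho$, where $\mathcal C>0$ is given by a variational formula. Rings approach this optimum, so one-way links gain an unbounded factor over reciprocal ones. As the agent's signals become weak,

$$\frac{\mathcal C}{\mathcal I}\to c_*=\sup_{x>0}\,2x\left[\psi\left(x+\tfrac12\right)-\log x\right]\approx0.158, \tag{2}$$

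where $\psi$ is the digamma function.

The closest earlier work is [1], its continuation [3], and the paper of Kayaalp *et al.* [5]. For a variant of the update, [5] identifies the rate with a Lyapunov exponent and bounds its gap from the rate of log-linear averaging [4]. It also gives closed forms for rank-one and exchangeable networks. We know of no earlier determination of the optimal rate over the classes of networks considered here.

Our complete-network example reduces to $2\times2$ matrices of the type studied in [6]–[8]. Those papers keep the law of the disorder fixed, whereas ours varies with $n$. The detection threshold behind the appearance of $\mathcal J$ is familiar from frame synchronization [9]. Truncated moments, size-biasing, changes of measure, and convexity comparisons are standard tools for disordered polymers [10], [11]. Lemma 1 is in the spirit of the spectral theory of reversible passage times [12]. The solvable model behind (2) is the strict-weak polymer of [13], [14].

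## II. Model

### A. Environment

There are $n$ agents and two states $\theta,\theta'$, of which $\theta$ is realized. In period $t\geqslant1$ agent $i$ sees a signal $\omega_{i,t}$ from a finite set. Given the state, the signal profiles are i.i.d. over time and have full support. Signals may be correlated across agents. We write $\ell_i$ for the marginal likelihood of agent $i$, and $\mathbb E$ for expectation given $\theta$.

### B. Belief Update

A network is a stochastic matrix $A=(a_{ij})$. Let $x_{i,t}$ be the belief of agent $i$ in $\theta'$, and let

$$L_{i,t}=\frac{\ell_i(\omega_{i,t}|\theta')}{\ell_i(\omega_{i,t}|\theta)}.$$

The update of [1], [2] reads

$$x_{i,t+1}=a_{ii}\frac{L_{i,t+1}x_{i,t}}{1+(L_{i,t+1}-1)x_{i,t}}+\sum_{j\neq i}a_{ij}x_{j,t}. \tag{3}$$

The centralities form the probability vector $\pi$ with $\pi A=\pi$. A network is *undirected* if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. Equivalently, $A$ is obtained by normalizing the rows of a symmetric matrix of link weights. A network is *symmetric* if $a_{ij}=a_{ji}$, in which case $\pi_i=1/n$.

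### C. Information

Note that $\mathbb EL_{i,t}=1$. Define

$$\mathcal I_i=-\mathbb E\log L_{i,t}=D_{\rm KL}(\ell_i(\cdot|\theta)\,\|\,\ell_i(\cdot|\theta')),$$

$$\mathcal J_i=\mathbb E[L_{i,t}\log L_{i,t}]=D_{\rm KL}(\ell_i(\cdot|\theta')\,\|\,\ell_i(\cdot|\theta)).$$

Let $B=\{i:\mathcal I_i>0\}$ be the set of *informed* agents. Outside $B$ we have $L_{i,t}=1$. When $B=\{1\}$ we write $L_t,\mathcal I,\mathcal J$ without the agent index.

## III. Assumptions

*Assumption 1:* The network is strongly connected and all self-reliances are positive. Each state has positive prior probability for some agent, and $B\neq\emptyset$.

These are the conditions of [1]. They imply that $x_{i,t}\to0$ almost surely for every $i$ ([2]; see [1, Proposition 1]). All suprema over networks below are taken subject to them.

*Assumption 2:* $|\log L_{i,t}|\leqslant b$ for all $i$.

For any one society this holds with some $b$. Its role is that $b$ stays fixed as the network varies. Constants in $O(\cdot)$ depend only on $b$ unless we say otherwise.

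## IV. Learning

Let $M_t$ be the matrix $A$ with each diagonal entry $a_{ii}$ replaced by $a_{ii}L_{i,t}$. Let $|M|$ denote the sum of the entries of a nonnegative matrix $M$. For any stochastic $A$, set

$$r(A)=-\lim_{t\to\infty}\frac1t\,\mathbb E\log|M_1\cdots M_t|. \tag{4}$$

By the Furstenberg–Kesten theorem [15], the limit also holds almost surely without the expectation, and for either order of multiplication. We use three elementary facts.

- Jensen's inequality gives $r\geqslant0$.
- By subadditivity, $-r$ is an infimum of continuous functions of $A$. Hence $r$ is lower semicontinuous.
- If $A$ is primitive, any fixed entry of the product may replace $|\cdot|$. This is because products of some fixed length have all entries bounded away from zero.

The next statement is the analogue for (3) of [5, Theorem 3].

*Proposition 1:* Under Assumption 1, $\frac1t\log\left(\frac1n\sum_ix_{i,t}\right)\to-r(A)$ almost surely.

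*Proof:* Fix $\epsilon>0$. Since $x_t\to0$, there is almost surely a $T\geqslant n$ such that
$$e^{-\epsilon}M_{t+1}x_t\leqslant x_{t+1}\leqslant e^{\epsilon}M_{t+1}x_t\qquad\text{for all }t\geqslant T.$$
The vectors $x_T$ and $M_T\cdots M_1\mathbf 1$ are positive, so each is bounded by a multiple of the other. Iterate the inequalities and let $\epsilon\to0$. ∎

Let $(X_t)$ be a Markov chain with transition matrix $A$, independent of the signals. We write $\mathbf P,\mathbf E$ for its law and expectation. It is stationary unless a subscript gives its starting point. Define

$$W_t=\prod_{1\leqslant s\leqslant t:\ X_s=X_{s-1}}L_{X_s,s},\qquad\text{so that}\qquad (M_1\cdots M_tf)(i)=\mathbf E_i[W_tf(X_t)].$$

For each fixed path, $\mathbb EW_t=1$. We can therefore define a joint law $\mathbb Q$ of path and signals by using $W_t$ as a density on the first $t$ periods. Under $\mathbb Q$ the law of the path is unchanged. When the path takes a self-loop at $i$, the signal of agent $i$ is drawn from $\ell_i(\cdot|\theta')$, so $\log L_{i,t}$ has mean $\mathcal J_i$.

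## V. Bounds on the Rate of Learning

### A. Undirected Networks

In this subsection, inner products and norms are those of $L^2(\pi)$, on which $A$ is a self-adjoint contraction. The constant $1/e$ comes from the following improvement of Markov's inequality.

*Lemma 1:* Let $A$ be undirected. Given the stationary path, mark each time $s$ independently with probability $\phi(X_s)$. Let $\nu_H$ be the number of marks among times $0,\dots,H-1$. If $\zeta\geqslant1$ is an independent geometric variable and $j\geqslant2$ is even, then

$$\mathbf P(\nu_\zeta\geqslant j)\leqslant\frac{\mathbf E\zeta\,\sum_i\pi_i\phi(i)}{e\,(j-1)}.$$

*Proof:* Write $\mathbf P(\zeta>s)=z^s$ and $\Phi=\operatorname{diag}(\phi)$. Set
$$R=\sum_{m\geqslant0}\big(zA(\mathrm{Id}-\Phi)\big)^m,\qquad G=zRA.$$
Each term in the series for $G$ is self-adjoint. Summing over the times of the first $j$ marks gives

$$\mathbf P(\nu_\zeta\geqslant j)=\langle R\mathbf 1,\Phi(G\Phi)^{j-1}\mathbf 1\rangle.$$

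Applying $R$ to the identity $(\mathrm{Id}-zA(\mathrm{Id}-\Phi))\mathbf 1=(1-z)\mathbf 1+zA\Phi\mathbf 1$ yields $(1-z)R\mathbf 1=\mathbf 1-G\Phi\mathbf 1$. Thus, with $v=\Phi^{1/2}\mathbf 1$ and the self-adjoint operator $T=\Phi^{1/2}G\Phi^{1/2}$,

$$(1-z)\,\mathbf P(\nu_\zeta\geqslant j)=\langle v,(\mathrm{Id}-T)T^{j-1}v\rangle.$$

For even $j$, the maximum of $(1-y)y^{j-1}$ over real $y$ is $(1-1/j)^j/(j-1)\leqslant1/(e(j-1))$. The spectral theorem completes the proof, since $\|v\|^2=\sum_i\pi_i\phi(i)$ and $\mathbf E\zeta=1/(1-z)$. ∎

*Proposition 2:* There are constants $\rho_0,C>0$, depending only on $b$, with the following property. If Assumptions 1–2 hold, $A$ is undirected, and $\rho=\sum_{i\in B}\pi_i\leqslant\rho_0$, then

$$r(A)\leqslant\frac{\sum_i\pi_ia_{ii}\mathcal J_i}{e\log(1/\rho)}+\frac{C\rho}{\log^{4/3}(1/\rho)}. \tag{5}$$

*Proof:* Put
$$\Lambda=\log(1/\rho),\qquad \eta=\Lambda^{2/3},\qquad h=\Lambda-\eta,\qquad D=\Lambda^2,$$
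and let $\Sigma=\sum_i\pi_ia_{ii}\mathcal J_i\leqslant b\rho$. Let $N_H$ count the visits to $B$ at times $0,\dots,H$, and define

$$d_H=\mathbb Q(W_H>e^h\text{ or }N_H>D).$$

We cut time into blocks of length $H$ and discard the paths in this event. We then show that, up to a negligible error, the rate is bounded by the discarded mass per unit time.

*Step 1: choice of $H$.* Use marks with $\phi(i)=a_{ii}\mathcal J_i/b$. Under $\mathbb Q$, the process $\log W_t-b\nu_t$ is a martingale. Its increment at time $t$ is at most $2b$ in absolute value and vanishes unless $X_{t-1}\in B$.

Let $j$ be the largest even integer with $bj\leqslant h-\eta$. Chebyshev's and Markov's inequalities give

$$d_H\leqslant\mathbf P(\nu_H\geqslant j)+\frac{4b^2\rho H}{\eta^2}+\frac{2\rho H}{D}.$$

Let $\zeta$ be geometric with mean $m=1/(\rho\Lambda)$. Since $b(j-1)=\Lambda-O(\eta)$, Lemma 1 gives

$$\mathbf Ed_\zeta\leqslant m\left(\frac{\Sigma}{e\Lambda}+O(\rho\Lambda^{-4/3})\right).$$

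Because $\mathbf E\zeta^2\leqslant2m^2$, we also have $\mathbf E[\zeta;\,m/\Lambda\leqslant\zeta\leqslant m\Lambda]\geqslant m(1-3/\Lambda)$. Hence some integer $H$ satisfies

$$\frac1{\rho\Lambda^2}\leqslant H\leqslant\frac1\rho,\qquad\frac{d_H}H\leqslant\frac{\Sigma}{e\Lambda}+O(\rho\Lambda^{-4/3}). \tag{6}$$

Fix this $H$, and note that $d_H=O(1/\Lambda)$.

*Step 2: one block.* Define the random matrix $\hat K$ by

$$\hat Kf(i)=\mathbf E_i[W_Hf(X_H);\ W_H\leqslant e^h,\ N_H\leqslant D],$$

and let $K=\mathbb E\hat K$. For a fixed path, the law of $W_H$ depends only on the number of self-loops at each agent. It is therefore unchanged when the path is reversed, and so $K$ is self-adjoint. Its norm $\lambda$ is an eigenvalue with a nonnegative unit eigenvector $f_0$, and

$$\lambda\geqslant\langle\mathbf 1,K\mathbf 1\rangle=1-d_H\geqslant\tfrac12.$$

The truncated weights of two fixed paths are independent unless both paths are in $B$ at some common time. In all cases their covariance is at most $e^h$. Consequently, for $f\geqslant0$,

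$$\operatorname{Var}\big(\hat Kf(i)\big)\leqslant e^h\sum_{s=1}^Hg_s(i)^2,\qquad g_s(i)=\mathbf E_i[f(X_H);\ X_s\in B,\ N_H\leqslant D].$$

Let $P_B$ be multiplication by the indicator of $B$. Set $V=(\mathrm{Id}-P_B/D)^{1/2}$ and $S=VAV$, a self-adjoint contraction. Since $(1-1/D)^D\geqslant1/4$, we have pointwise

$$g_s\leqslant4S^sP_BS^{H-s}f.$$

For every $g$ we have $\|Sg\|^2\leqslant\|Vg\|^2=\|g\|^2-\|P_Bg\|^2/D$. Applying this to $S^sg$ gives

$$\|P_BS^sg\|^2\leqslant D\,\langle g,S^{2s}(\mathrm{Id}-S^2)g\rangle\leqslant\frac{D}{s+1}\|g\|^2.$$

The same norm bound holds for the adjoint $S^sP_B$. Therefore

$$\mathbb E\|(\hat K-K)f\|^2\leqslant\epsilon\|f\|^2,\qquad\epsilon=\sum_{s=1}^H\frac{16D^2e^h}{(s+1)(H-s+1)}=O(\Lambda^7e^{-\eta}). \tag{7}$$

*Step 3: many blocks.* Build independent copies $\hat K_1,\hat K_2,\dots$ from successive blocks of signals, and let $\hat Z_t=\langle f_0,\hat K_1\cdots\hat K_tf_0\rangle$. Then $\mathbb E\hat Z_t=\lambda^t$, and iterating (7) gives $\mathbb E\hat Z_t^2\leqslant(\lambda^2+\epsilon)^t$. For $0<p<1$, Hölder's inequality yields

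$$\log\mathbb E\hat Z_t^p\geqslant(2-p)\log\mathbb E\hat Z_t-(1-p)\log\mathbb E\hat Z_t^2\geqslant t(p\log\lambda-4\epsilon). \tag{8}$$

Define $Z_t$ in the same way, keeping only the restriction $N_H\leqslant D$ in each block. Then $Z_t>0$ and

$$\hat Z_t\leqslant Z_t\leqslant\langle f_0,M_1\cdots M_{tH}f_0\rangle.$$

Changing the signals of one block changes $\log Z_t$ by at most $2bD$. The bounded differences inequality [16], in its exponential-moment form, therefore gives

$$\log\mathbb EZ_t^p\leqslant p\,\mathbb E\log Z_t+tp^2b^2D^2/2. \tag{9}$$

Combine (8) and (9) with $p=\sqrt\epsilon$, and let $t\to\infty$. We obtain

$$H\,r(A)\leqslant-\log(1-d_H)+O(D^2\sqrt\epsilon).$$

Dividing by $H$ and using (6) and (7) proves (5). ∎

### B. Arbitrary Networks

Now let $B=\{1\}$, and let $\xi_{s,j}$ be i.i.d. copies of $L_t$. For $0<q<1$ and integers $m\geqslant0$, $N\geqslant1$, define

$$Y_q(m,N)=(1-q)^mq^N\sum_{1\leqslant j_1\leqslant\dots\leqslant j_m\leqslant N}\ \prod_{s=1}^m\xi_{s,j_s}, \tag{10}$$

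$$\gamma(q)=\inf_{m,N}\frac{-\mathbb E\log Y_q(m,N)}N,\qquad\mathcal C=\sup_{0<q<1}q\gamma(q). \tag{11}$$

The constant $\mathcal C$ depends only on the signal of agent 1. Since $\mathbb EY_q\leqslant1$ and $Y_q(0,1)=q$, we have $0\leqslant\gamma(q)\leqslant\log(1/q)$.

*Proposition 3:* Suppose that only agent 1 is informed, and fix her signal structure. Along any sequence of networks satisfying Assumption 1 with $\pi_1\to0$,
$$\limsup\frac{r(A)}{\pi_1}\leqslant\mathcal C.$$

*Proof:* First fix a network and integers $m,N$. Let $T$ be the return time to agent 1, so that $\mathbf E_1T=1/\pi_1$. Choose $1\leqslant h<1/\pi_1$. Call a return *long* if $T>h$ and *short* otherwise, and let $q_h\in(0,1)$ be the probability of a long return.

Generate the successive returns from three independent sources: i.i.d. short durations $\sigma_s$, i.i.d. long durations $\tau_j$, and coin tosses that decide which list supplies the next return.

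Consider a block of $m$ short and $N$ long returns that ends with a long one. Whatever their order, its duration is
$$\Delta=\sum_{s\leqslant m}\sigma_s+\sum_{j\leqslant N}\tau_j.$$
If the $s$th short return follows exactly $j-1$ long ones, it ends at time
$$t(s,j)=\sigma_1+\dots+\sigma_s+\tau_1+\dots+\tau_{j-1}.$$
Summing probability times weight over the possible orders gives a variable $\tilde Y$. It has the form (10) with $q=q_h$, where $\xi_{s,j}$ is replaced by $L_{t(s,j)}$ if $\sigma_s=1$ and by $1$ otherwise.

Successive blocks give pairs $(\Delta_l,\tilde Y_l)$ that are i.i.d. under the joint law of durations and signals. For $u<r(A)$ and every $k$, almost surely in the signals,

$$\mathbf E_{\sigma,\tau}\prod_{l=1}^ke^{u\Delta_l}\tilde Y_l\leqslant\sum_{t\geqslant1}e^{ut}(M_1\cdots M_t)_{11}<\infty.$$

If $u\Delta+\log\tilde Y$ had positive mean, the law of large numbers and Fatou's lemma would contradict this bound. Hence $r(A)\,\mathbf E\Delta\leqslant-\mathbb E\mathbf E\log\tilde Y$. Since $q_h\mathbf E\tau_1\geqslant1/\pi_1-h$, we conclude that

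$$(1-h\pi_1)\frac{r(A)}{\pi_1}\leqslant-\frac{q_h}N\,\mathbb E\mathbf E\log\tilde Y. \tag{12}$$

Now pass to a subsequence of networks that realizes the limit superior and along which $\mathbf P_1(T=t)$ converges, to $p_t$ say, for every $t$. Let $h\to\infty$ so slowly that
$$h\pi_1\to0\qquad\text{and}\qquad\sum_{t\leqslant h}|\mathbf P_1(T=t)-p_t|\to0.$$
Then $q_h\to q=1-\sum_tp_t$. If $q\in\{0,1\}$, take $m=0$ and $N=1$. The right side of (12) is then $q_h\log(1/q_h)\to0$, and we are done.

Suppose $0<q<1$, and fix $m,N$. The short durations converge in law, so $\sigma_1+\dots+\sigma_m\leqslant h$ with probability tending to one. On this event the times $t(s,j)$ are distinct. Given such durations, $\tilde Y$ is distributed as $Y_{q_h}(m,N)$ with some of the $\xi_{s,j}$ replaced by their mean. By Jensen's inequality, this replacement does not lower the expected logarithm.

The complementary event contributes $o(1)$, because $|\log\tilde Y|$ is uniformly bounded along the subsequence. Thus
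$$\limsup\frac{r(A)}{\pi_1}\leqslant-\frac qN\,\mathbb E\log Y_q(m,N).$$
Taking the infimum over $m,N$ gives the bound $q\gamma(q)\leqslant\mathcal C$. ∎

## VI. Network Topology and Rate of Learning

### A. Examples

Two families of networks show that the preceding bounds are sharp. In both, only agent 1 is informed.

*Example 1 (complete network with a self-reliant expert):* Let $q=\mathcal J/\log n$ and $p=q/(n-1)$. Consider the symmetric network

$$a_{11}=1-q,\qquad a_{1i}=a_{i1}=p,\qquad a_{ij}=\frac{1-p}{n-1}\qquad(i,j\geqslant2).$$

We claim that

$$r(A)\geqslant(1-o(1))\frac{\mathcal J}{e\,n\log n}, \tag{13}$$

uniformly over signals satisfying Assumption 2 and $\mathcal J\geqslant\mathcal J_0$, for any fixed $\mathcal J_0>0$.

*Proof:* Fix $\delta>0$ and let $w=\lceil(1+2\delta)\log n/\mathcal J\rceil$. Call a time $s$ *misleading* if $L_{s+1}\cdots L_{s+w}>n^{1+\delta}$. By Markov's inequality this has probability at most $n^{-1-\delta}$. If these $w$ signals are instead drawn from $\ell_1(\cdot|\theta')$, it has probability $1-o(1)$, by Chebyshev's inequality.

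Let $F_t$ count the misleading times in $[1,t-w]$. Start the path at agent 2 and put $Z_t=\mathbf E_2[W_t;X_t\neq1]$. Jensen's inequality gives

$$\mathbb E\log Z_t\leqslant\log\mathbb E_{\mathbb Q}[n^{-F_t};X_t\neq1]+t\,n^{-1-\delta}\log n. \tag{14}$$

Cut the path at each time it is not at agent 1. Under $\mathbb Q$ the resulting pieces, together with their signals, are i.i.d. With probability $1-p$, a piece has duration $\tau=1$. Otherwise it is a stay at agent 1, which has $s$ self-loops and duration $\tau=s+2$ with conditional probability $q(1-q)^s$.

Let $\chi$ indicate that a piece is a stay with at least $w$ self-loops whose arrival time is misleading. Then

$$\mathbb Q(\chi=1)=p(1-q)^w(1-o(1))=p\,(e^{-1-2\delta}+o(1)).$$

Take $u=pe^{-1-3\delta}$. Since $u/q\to0$, we have $\mathbb E_{\mathbb Q}e^{u\tau}=1+u+o(p)$. Hence, for large $n$,

$$z:=\mathbb E_{\mathbb Q}[e^{u\tau}n^{-\chi}]\leqslant\mathbb E_{\mathbb Q}e^{u\tau}-(1-1/n)\,\mathbb Q(\chi=1)<1.$$

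The count $F_t$ is at least the sum of $\chi$ over the pieces completed by time $t$. Therefore
$$\sum_te^{ut}\,\mathbb E_{\mathbb Q}[n^{-F_t};X_t\neq1]\leqslant\sum_{l\geqslant0}z^l<\infty.$$
By (14), $r(A)\geqslant u-n^{-1-\delta}\log n$. Since $\delta$ is arbitrary, (13) follows. ∎

The proof suggests how to read the formula. Stays at the informed agent begin at rate about $q/n$. A stay contributes to learning once it is long enough for signals from the false state to stand out against $n$ periods of true signals, which takes about $\log n/\mathcal J$ periods. The resulting rate, $(q/n)e^{-q\log n/\mathcal J}$, is largest at $q=\mathcal J/\log n$.

For the second example we need an estimate that is proved in the Appendix. We state it for general weights, with $\gamma$ still defined by (10) and (11).

*Lemma 2:* Let the $\xi_{s,j}$ be i.i.d. and positive, with $\mathbb E\xi=1$ and $\mathbb E\xi^{-1}<\infty$. For every $q\in(0,1)$ and $\delta>0$ there is an $\epsilon>0$ such that, for all sufficiently small $p>0$,

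$$\mathbb EY_q(m,N)^p\leqslant e^{-p[(\gamma(q)-\delta)N+\epsilon m]}\qquad\text{for all }m,N.$$

*Example 2 (directed ring):* Fix $q\in(0,1)$. Let $a_{11}=1-q$ and $a_{12}=q$, and let $a_{i,i+1}=1$ for $i\geqslant2$, with indices modulo $n$. Then $\pi_1=1/(1-q+qn)$. We claim that

$$\liminf_{n\to\infty}\frac{r(A)}{\pi_1}\geqslant q\gamma(q). \tag{15}$$

*Proof:* Every return to agent 1 takes either $1$ or $n$ steps. Hence

$$Z_t:=(M_1\cdots M_t)_{11}=\frac1q\sum_{m,N\geqslant0:\ m+nN=t}Y_q(m,N+1),$$

where the weights are $\xi_{s,j}=L_{s+n(j-1)}$. These weights are not independent, but making them independent can only raise $\mathbb EZ_t^p$ for $0<p<1$.

To see this, fix a value of $s+n(j-1)$. A path uses at most one site $v=(s,j)$ with that value. So $Z_t=\alpha+\sum_v\beta_v\xi_v$, with nonnegative coefficients that involve only other sites. If $\beta=\sum_v\beta_v$, this expression is a convex combination of the variables $\alpha+\beta\xi_v$. Concavity of $y\mapsto y^p$ gives the comparison, one value of $s+n(j-1)$ at a time.

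Now apply Lemma 2 and the subadditivity of $y\mapsto y^p$. For $n\geqslant\gamma(q)/\epsilon$,

$$\mathbb EZ_t^p\leqslant C'(t+1)\,e^{-p(\gamma(q)-\delta)t/n},$$

with $C'$ independent of $t$. Jensen's inequality gives $r(A)\geqslant(\gamma(q)-\delta)/n$, which proves (15). ∎

The uninformed agents in this ring have zero self-reliance. Replacing $A$ by $(1-\epsilon_n)A+\epsilon_n\mathrm{Id}$ restores Assumption 1 and leaves $\pi$ unchanged. By lower semicontinuity, (15) continues to hold if $\epsilon_n\to0$ fast enough.

### B. Efficiency

We can now identify the optimal rates.

*Proposition 4:* Fix $b,\mathcal J_0>0$. Suppose that $k$ of the $n$ agents are informed, that Assumption 2 holds, and that $\mathcal J_i\geqslant\mathcal J_0$ for every $i\in B$. As $k/n\to0$, uniformly over such signal structures,

$$\sup_{A\text{ symmetric}}r(A)=(1+o(1))\,\frac{\sum_i\mathcal J_i}{e\,n\log(n/k)}.$$

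*Proof:* The upper bound is Proposition 2 with $\rho=k/n$.

For the lower bound, divide the agents into $k$ groups, each containing one informed agent $i$. Choose the size $n_i$ of her group to be within one of $n\mathcal J_i/\sum_j\mathcal J_j$. Since $\mathcal J_0\leqslant\mathcal J_i\leqslant b$, we have $\log n_i\sim\log(n/k)$ uniformly in $i$.

Use Example 1 in each group. The rate (4) of the resulting block-diagonal matrix $A$ is the smallest rate of a block. It is therefore at least

$$(1-o(1))\min_{i\in B}\frac{\mathcal J_i}{e\,n_i\log n_i}=(1-o(1))\frac{\sum_j\mathcal J_j}{e\,n\log(n/k)}.$$

The matrices $(1-\epsilon)A+\epsilon\mathbf 1\mathbf 1^{\mathsf T}/n$ are symmetric and have positive entries. Let $\epsilon\to0$ and use lower semicontinuity. ∎

*Proposition 5:* Suppose that only agent 1 is informed, and fix her signal structure. Let $r^*(\rho)$ be the supremum of $r(A)$ over networks of all sizes with $\pi_1\leqslant\rho$. Let $r^*_{\rm und}(\rho)$ be the same supremum over undirected networks. As $\rho\to0$,

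$$r^*_{\rm und}(\rho)\sim\frac{\mathcal J\rho}{e\log(1/\rho)},\qquad r^*(\rho)\sim\mathcal C\rho,$$

where $\mathcal C>0$ is given by (11). Moreover, $\mathcal C/\mathcal I\to c_*$ along any sequence of informative signal structures with $b\to0$.

*Proof:* The first relation follows from Proposition 2 and Example 1 with $n=\lceil1/\rho\rceil$.

Proposition 3 gives $\limsup r^*(\rho)/\rho\leqslant\mathcal C$. Example 2, with the smallest $n$ for which $\pi_1\leqslant\rho$, gives $\liminf r^*(\rho)/\rho\geqslant q\gamma(q)$ for every $q$. The positivity of $\mathcal C$ and the weak-signal limit are proved in the Appendix. ∎

In [1], efficiency is the ratio of the rate to $\sum_i\mathcal I_i$, and the proxy (1) allows a symmetric network an efficiency close to $1/n$. For one informed agent with a fixed signal structure, the true optimum is asymptotic to
$$\frac{\mathcal J}{\mathcal I}\cdot\frac1{e\,n\log n}.$$

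The ranking of informed agents can also be reversed. Suppose that one agent has $\mathcal I>\mathcal J$, and that a second has the same signal with the two likelihoods interchanged. The first learns faster on her own. The second produces faster learning as the sole informed member of an optimally designed large symmetric network.

Finally, [1] argues that (1) is tight for weak signals. That argument compares first derivatives at uninformative signals, where both derivatives vanish, so it does not control the ratio of the two sides. Proposition 5 shows that this ratio cannot tend to one uniformly over networks.

## VII. Conclusion

For two states and bounded log-likelihood ratios, we found the asymptotically optimal rate at which a symmetric network can learn from a small minority whose information is bounded away from zero. For one peripheral informed agent, we found the optimum over undirected networks and over all networks. Requiring the network to be undirected costs a factor of order $\log(1/\rho)$, and it makes the reverse divergence the relevant measure of information.

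The networks were optimized for a given realized state. We have not determined the directed optimum with several informed agents, or under the constraint that all centralities be exactly equal.

## Appendix

### A. Proof of Lemma 2

Write $Y=Y_q(m,N)$ and $\gamma=\gamma(q)$. By definition, $\mathbb E\log Y\leqslant-\gamma N$. Since $\binom{m+N}N(1-q/2)^m(q/2)^N\leqslant1$, we also have

$$\mathbb E\log Y\leqslant\log\mathbb EY\leqslant N\log2-m\log\frac{1-q/2}{1-q}.$$

A convex combination of the two bounds gives $\mathbb E\log Y\leqslant-(\gamma-\delta)N-2\epsilon m$, for some $\epsilon>0$ independent of $m,N$.

We now use a martingale estimate of the kind in [17]. Reveal the columns $(\xi_{s,j})_j$ in order of $s$. Let $\mathcal F_s$ be the resulting filtration and $d_s$ the martingale differences of $\log Y$.

For each $s$ we can write $Y=Y'\eta$ with $\eta=\sum_jc_j\xi_{s,j}$. Here $(c_j)$ is a probability vector, and neither it nor $Y'$ depends on column $s$. Thus
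$$d_s=\mathbb E[\log\eta\,|\,\mathcal F_s]-\mathbb E[\log\eta\,|\,\mathcal F_{s-1}].$$
By Jensen's inequality,

$$\mathbb E[e^{\pm d_s}|\mathcal F_{s-1}]\leqslant\mathbb E[\eta|\mathcal F_{s-1}]\,\mathbb E[\eta^{-1}|\mathcal F_{s-1}]\leqslant\mathbb E\xi^{-1}.$$

For $0<p\leqslant1$ we have $e^{pd}\leqslant1+pd+p^2e^{|d|}$. It follows that
$$\log\mathbb EY^p\leqslant p\,\mathbb E\log Y+2mp^2\,\mathbb E\xi^{-1}.$$
Any $p\leqslant\min\{1,\epsilon/(2\mathbb E\xi^{-1})\}$ now gives the claim. ∎

### B. Gamma Weights

Let $G_\kappa$ denote a gamma variable with shape $\kappa$ and scale one. We evaluate (11) for the auxiliary weights $\xi=G_\kappa/\kappa$ with $\kappa>1$, and call the result $\mathcal C_\kappa$. The stationary construction below is that of [13]. We include the argument for completeness.

Put $x=\kappa q/(1-q)$ and $c=1/(\kappa+x)$. Since $\psi(\kappa)<\log\kappa$, there is a unique $\beta>0$ with $\psi(\kappa+\beta)=\log(\kappa+x)$. We show that

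$$\gamma(q)=\psi(\beta)-\log x. \tag{16}$$

For $s\in\mathbb Z$, let $w_{s,j}=(1-q)\xi_{s,j}$, which has the law of $cG_\kappa$. Let $V_0(0)=1$, and let the ratios $V_0(s)/V_0(s-1)$ be i.i.d. copies of $cG_{\kappa+\beta}$, independent of the weights. Their logarithms have mean zero. Define

$$V_j(s)=q\sum_{l\leqslant s}V_{j-1}(l)\,w_{l+1,j}\cdots w_{s,j}.$$

Suppose that the ratios $U_s=V_{j-1}(s)/V_{j-1}(s-1)$ are i.i.d. copies of $cG_{\kappa+\beta}$. Set $R_s=V_j(s)/(qV_{j-1}(s))$ and $U'_s=V_j(s)/V_j(s-1)$. Then

$$R_s=1+\frac{w_{s,j}}{U_s}R_{s-1},\qquad U'_s=\frac{U_s}{R_{s-1}}+w_{s,j}.$$

Since $\mathbb E\log(w_{s,j}/U_s)<0$, the series defining $V_j$ converges and the recursion for $R_s$ has a unique invariant law.

If $1/R_{s-1}$ has law $\mathrm{Beta}(\beta,\kappa)$, then $U_s/R_{s-1}$ has the law of $cG_\beta$. The sum of two independent gamma variables of equal scale is independent of their ratio. Hence $U'_s$ and $1/R_s$ are independent, with laws $cG_{\kappa+\beta}$ and $\mathrm{Beta}(\beta,\kappa)$. This identifies the invariant law, and induction on $s$ shows that the $U'_s$ are again i.i.d. Induction on $j$ now gives

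$$\mathbb E\log V_N(0)=N[\log q+\psi(\kappa+\beta)-\psi(\beta)]=N[\log x-\psi(\beta)].$$

On the other hand, $V_N(0)=\sum_{m\geqslant0}V_0(-m)Y^{(m)}$, where $Y^{(m)}$ has the law of $Y_q(m,N)$ and is independent of $V_0$. Keeping a single term shows that $\gamma(q)\geqslant\psi(\beta)-\log x$.

For the converse, note that $\mathbb EV_0(-m)^p=e^{mO(p^2)}$ as $p\to0$, with a constant depending on $\kappa$ and $q$. For small $p$, Lemma 2 therefore gives $\mathbb EV_N(0)^p\leqslant C'e^{-p(\gamma(q)-\delta)N}$, with $C'$ independent of $N$. Apply Jensen's inequality, let $N\to\infty$, and then let $\delta\to0$. This proves (16).

For $y>1/2$, the digamma function satisfies $\psi(y)>\log(y-\frac12)$, and the difference is $O(y^{-2})$ as $y\to\infty$. Hence $\beta<x+\frac12$, and $\beta\to x+\frac12$ as $\kappa\to\infty$ with $x$ fixed. Also, $\kappa q=\kappa x/(\kappa+x)$ increases to $x$. So $\kappa q\gamma(q)$ is bounded above by $x[\psi(x+\frac12)-\log x]$ and converges to it for each $x$. Taking suprema,

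$$\kappa\,\mathcal C_\kappa\to c_*/2>0. \tag{17}$$

### C. Weak Signals

For a positive variable $\xi$ of mean one, define

$$v_-(\xi)=\mathbb E\frac{(\xi-1)^2}{\max(1,\xi)^2},\qquad v_+(\xi)=\mathbb E\frac{(\xi-1)^2}{\min(1,\xi)^2}.$$

Taylor's theorem gives, for $0\leqslant a\leqslant1$,

$$\tfrac12a^2v_-(\xi)\leqslant-\mathbb E\log(1-a+a\xi)\leqslant\tfrac12a^2v_+(\xi). \tag{18}$$

As a function of any single weight $\xi$, $\log Y_q$ equals $\log(1-a+a\xi)$ plus a constant. Both $a\in[0,1]$ and the constant depend only on the other weights. Replacing the weights one at a time and using (18), we obtain

$$v_+(\xi')\leqslant v_-(\xi)\quad\Longrightarrow\quad\mathcal C(\xi')\leqslant\mathcal C(\xi). \tag{19}$$

For $\xi=G_\kappa/\kappa$ we have $v_-\leqslant1/\kappa\leqslant v_+$. By the Cauchy–Schwarz inequality, as $\kappa\to\infty$,
$$v_+-v_-=\mathbb E\big[|\xi-1|^3(\xi+1)\xi^{-2}\big]=O(\kappa^{-3/2}).$$
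Thus $\kappa v_\pm\to1$. Any informative signal has $v_-(L)>0$, so (17) and (19) give $\mathcal C\geqslant\mathcal C_\kappa>0$ for large $\kappa$.

Finally, (18) with $a=1$ and Assumption 2 give
$$v_-(L)\leqslant2\mathcal I\leqslant v_+(L)\leqslant e^{2b}v_-(L).$$
Hence $v_\pm(L)\sim2\mathcal I\to0$ as $b\to0$. Fix $\delta\in(0,1)$ and set $\kappa_\pm=(1\pm\delta)/(2\mathcal I)$. For small $b$, (19) gives $\mathcal C_{\kappa_+}\leqslant\mathcal C\leqslant\mathcal C_{\kappa_-}$. By (17), every limit point of $\mathcal C/\mathcal I$ lies between $c_*/(1+\delta)$ and $c_*/(1-\delta)$. Letting $\delta\to0$ completes the proof of Proposition 5. ∎
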